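\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cri}{\mathrm{Cr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\hist}{\mathrm{hist}}
\newcommand{\Sym}{\mathfrak{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf Screening without Sparsity: Instance Optimality of Iterative Random Subspace Ensembles for Exchangeable Categorical Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

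\begin{abstract}
The theory of iterative variable screening assumes that few predictors matter and that they can be detected a few at a time. We show that, for a categorical response and $p$ exchangeable categorical predictors, these assumptions describe everything that can be learned when the labels of the predictors carry no prior information. The response may depend on all the predictors in an arbitrary way. A subspace is scored by the Bayes risk given its variables and the histogram of all $p$ predictors. First, if no $d$ additional variables improve a small subspace by more than $c\tau^2$, then no statistical query algorithm with fewer than order $\tau^2p^{d+1}$ queries of tolerance $\tau\ge p^{-\kappa}$, $\kappa<1/2$, beats that subspace by more than $\tau^2$. This holds even if the algorithm knows the distribution up to a relabeling. Consequently, for fixed $\tau$ and an accurate criterion, iterative random subspace ensemble (RaSE) screening with $O(p^d)$ evaluations matches every such algorithm. For i.i.d.\ predictors with a fixed number of levels, of which up to a small constant fraction are relevant, a model-free criterion and $O(\log p)$ observations suffice. Second, for unrestricted algorithms and sample size $n=p^{o(1)}$, we determine the optimal learning curve of every model in this class. It is given by the population extended BIC.
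\end{abstract}

\noindent{\it Keywords:} Variable screening; Random subspace method; Stepwise detection; Instance optimality; Statistical queries; Extended BIC

\section{Introduction}\label{sec:intro}

When the number of predictors $p$ is far larger than the sample size $n$, it is common to discard almost all predictors before fitting a model. \citet{fan2008} put this practice on a theoretical footing for marginal correlations, and model-free utilities followed \citep{li2012}. The justification is sparsity. For problems that are not sparse, the usual defense is the ``bet on sparsity'' of \citet{hastie2009}: no method would have done well on them anyway.

Marginal utilities miss variables that act only jointly with others, and iterative methods were designed to recover them \citep{fan2009,jiang2014,azadkia2021}. \citet{tian2021} proposed \emph{Random Subspace Ensemble} (RaSE) screening, which scores random subsets of predictors and samples the frequently selected variables more often in the next round. Related schemes are studied by \citet{sutera2018} and \citet{liu2026}, and \citet{lee2026} treat interactions of bounded order in Markov blanket discovery. Guarantees for iterative screening typically need a second assumption, a \emph{stepwise detection condition}: given the signals found so far, a few more become visible. \citet{tian2021} analyze one iteration under such a condition, with a fixed number of signals, and ask how the number of iterations should be chosen.

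For sparse targets the stepwise condition is well understood. Following the staircase and leap conditions of \citet{abbe2022a,abbe2023}, \citet{joshi2024} determined the statistical query complexity when the predictors are i.i.d.\ and the response depends on a fixed number of them. Information-theoretic limits for sparse models are given by \citet{aksoylar2017} and \citet{scarlett2017}. These results leave open whether screening is the right thing to do in the first place. A response can involve thousands of weak main effects and interactions of all orders. A method that looks at all the predictors at once might then exploit structure that no small subspace reveals.

We prove that, for exchangeable categorical predictors and a categorical response, the only such structure is the histogram of the predictors within an observation. Nothing is assumed about the conditional law of the response. Our competitors know the whole distribution, apart from which predictor carries which label. A subspace is always scored together with the histogram.

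There are three results. First, \emph{stepwise detection is necessary} (Theorem \ref{thm:step}). Suppose a statistical query algorithm with tolerance $\tau\ge p^{-\kappa}$, $\kappa<1/2$, and fewer than order $\tau^2p^{d+1}$ queries beats a subspace of size at most $p/4$ by more than $\tau^2$. Then some $d$ variables improve that subspace by order $\tau^2$. Second, \emph{iterative RaSE is instance optimal} against these algorithms (Theorem \ref{thm:rase}). Given an accurate criterion, and stopped when the criterion ceases to improve, it keeps $O(\tau^{-2})$ variables and matches all of them. For fixed $\tau$ it evaluates $O(p^d)$ subspaces. Corollary \ref{cor:plug} gives a model-free version for i.i.d.\ predictors. Third, \emph{unlimited computation also finds only small subspaces} (Theorem \ref{thm:ebic}). When $n=p^{o(1)}$, the optimal cumulative logarithmic loss is
\[
\min_S\big\{nH(y\mid \bx_S,\hist(\bx))+|S|\log p\big\}+o(n),
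\]
uniformly over our class of models.

The main tool is a tail bound for the correlation between a fixed function and a randomly relabeled one. \citet{abbe2022b} used the second moment of this correlation to obtain lower bounds for arbitrary targets. The second moment does not give the right exponent here. For a normalized sum of $s\le p/2$ independent signs it is of order $1/p$ whatever $s$ is, although the number of queries needed at constant tolerance exceeds any given power of $p$ once $s$ is large. We pass instead to a coset on which the event of large correlation is well spread. This device comes from presampling in cryptography \citep{unruh2007,coretti2018} and from extremal combinatorics \citep{kupavskii2024}, and \citet{keevash2023} prove related spectral bounds by hypercontractivity. Functions of a few coordinates and the histogram are the partially symmetric functions of property testing \citep{blais2015}.

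Section \ref{sec:frame} describes the model, the algorithm and its competitors. Section \ref{sec:theory} states the results, and Section \ref{sec:disc} discusses their scope. All proofs are in the Appendix.

\section{Screening without a Signal Set}\label{sec:frame}

Let $\bx=(x_1,\dots,x_p)$ be the predictors and $y\in\{1,\dots,m\}$ the response. Write $f(\bx)\in\mathbb R^m$ for the vector of conditional class probabilities.

\begin{assumption}\label{as:design}
The law of $\bx$ is exchangeable, and the predictors take values in a set of size $q\le p/2$.
\end{assumption}

The function $f$ is arbitrary. The assumption covers i.i.d.\ predictors and predictors that are i.i.d.\ given a latent variable. It covers continuous designs, such as the equicorrelated Gaussian one, after quantization to at most $p/2$ levels.

The risk of a rule $h$ is the Brier score $\E\|e_y-h(\bx)\|_2^2$, where $e_y$ is the $y$-th unit vector. Let $\hist(\bx)$ record how many predictors take each value. For $S\subseteq[p]=\{1,\dots,p\}$, define
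\[
R(S)=\E\big\|e_y-\E[e_y\mid\bx_S,\hist(\bx)]\big\|_2^2,\qquad H(S)=H(y\mid\bx_S,\hist(\bx)),
\]
the Bayes risk and the conditional entropy of the subspace $S$. Logarithms are natural.

\begin{remark}
The histogram does not depend on the labels, so using it involves no selection. It cannot be omitted. If the predictors are independent uniform signs and the class is $x_2x_3\cdots x_p$, then $y$ is independent of any $p-2$ predictors, yet it is determined by $x_1$ and the histogram.
\end{remark}

\subsection{Iterative RaSE with a stopping rule}

Fix an integer $d\ge1$ and a number $\gamma\in(0,1]$. Given an estimate $\hat R(S)\in[0,1]$ of $R(S)$, put
\[
\cri_n(S)=\hat R(S)+\frac{\gamma}{4d}|S|,\qquad D=\lceil 6d/\gamma\rceil .
\]
Algorithm \ref{alg} can draw its subspaces by either of two rules.
\begin{enumerate}
\item[(a)] \emph{Reweighting}, the rule of \citet{tian2021}, with a constant $C_0>0$. Draw a size uniformly from $\{1,\dots,D\}$, and then draw that many variables successively without replacement. At iteration $0$ the weights are equal. Afterwards variable $j$ has weight proportional to its selected proportion $\hat\eta_j$ in the previous iteration if $\hat\eta_j>C_0/\log p$, and to $C_0/p$ otherwise.
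\item[(b)] \emph{Retention}, in the spirit of \citet{sutera2018}. Draw a size uniformly from $\{1,\dots,d\}$ and a uniform set $A$ of that size. Use $K_{t-1}\cup A$, where $K_{t-1}$ is the best subspace of the previous iteration and $K_{-1}=\emptyset$.
\end{enumerate}

\begin{algorithm}[h]
\caption{Iterative RaSE screening with a stopping rule}\label{alg}
\KwIn{criterion $\cri_n$, integers $B_1,B_2$, threshold $\gamma$, sampling rule (a) or (b)}
\KwOut{the selected subspace $\hat S$}
\For{$t=0,1,2,\dots$}{
Independently draw $B_1$ groups of $B_2$ subspaces\;
Select the minimizer of $\cri_n$ in each group\;
Let $\hat\eta_j$ be the proportion of the $B_1$ selected subspaces that contain $j$, and let $K_t$ be the best of them\;
\lIf{$t\ge1$ and $\cri_n(K_t)>\cri_n(K_{t-1})-\gamma/2$}{\Return $\hat S=K_{t-1}$}
}
\end{algorithm}

\subsection{The competitors}

For a permutation $\pi\in\Sym_p$, write $(\pi f)(\bx)=f(x_{\pi(1)},\dots,x_{\pi(p)})$. A competitor is told $f$ and the law of $\bx$. The data have class probabilities $\pi f$ for an unknown $\pi$.

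A \emph{statistical query} algorithm \citep{kearns1998} adaptively submits functions $\psi(\bx,y)\in[-1,1]$. For each one it receives a number within the tolerance $\tau$ of $\E\psi(\bx,y)$. A query may involve all $p$ predictors, and computation between queries is free. One can think of $\tau^{-2}$ as a sample size.

\begin{definition}\label{def:bench}
$R^*(Q,\tau)$ is the infimum of the numbers $r$ with the following property. Some randomized algorithm, making at most $Q$ queries of tolerance $\tau$, outputs a rule of risk at most $r$ with probability at least $1/2$, for every $\pi$ and every valid way of answering.
\end{definition}

\begin{definition}
$L_n=\inf_{\hat f}\max_\pi\E[-\log\hat f_y(\bx)]$, where $\hat f$ ranges over all estimators of the class probabilities based on $n$ observations and $(\bx,y)$ is a new observation.
\end{definition}

Both benchmarks belong to the individual model, because the algorithm may be tailored to it.

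\section{Theoretical Analysis}\label{sec:theory}

We write $\ip{g}{h}=\E[g(\bx)^Th(\bx)]$ and $\|\cdot\|$ for the associated norm. By exchangeability, $\Sym_p$ acts orthogonally. Let $G_S$ be the subgroup that fixes each element of $S$, and let $\Pi_S=|G_S|^{-1}\sum_{\sigma\in G_S}\sigma$. Then $\Pi_S$ is the conditional expectation given $(\bx_S,\hist(\bx))$, and
\begin{equation}\label{eq:gain}
R(S)=1-\|\Pi_Sf\|^2,\qquad R(K)-R(K\cup A)=\|\Pi_{K\cup A}(f-\Pi_Kf)\|^2 .
\end{equation}
We use the same notation for any orthogonal action of $\Sym_N$ on a finite-dimensional Euclidean space, and $\mu$ denotes the uniform law on the group. Irreducible representations are indexed by partitions $\lambda$ of $N$, and $N-\lambda_1$ is called the \emph{level} of $\lambda$. A vector has level at most $d$ if it lies in the sum of the isotypic components of level at most $d$. An action is \emph{admissible} if every $\lambda$ occurring in it has at most $2N/3$ rows.

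\subsection{Stepwise detection is necessary}

Our first lemma says that a large correlation under random relabeling is very rare, unless a few variables account for it.

\begin{lemma}\label{lem:tail}
Let $d\ge1$, $b>0$, $r>1$ and $s=b/\log r$, with $s+d\le N/2$. If $\|\phi\|,\|g\|\le1$ and $g$ has level at most $d$, then
\[
\mu\Big\{\pi:\ip{\phi}{\pi g}>\max_{|J|\le s}\|\Pi_Jg\|+\rho\Big\}\le e^{-b},\qquad
\rho=\min\Big\{2(r^d-1),\ \sqrt{8d\,r^d\,b/N}\Big\}.
\]
\end{lemma}

Higher levels are handled by their dimension. Together this gives a bound that holds for vectors of any level and involves only sets of size at most $d$.

\begin{proposition}\label{prop:tail}
Fix $d\ge1$ and $\kappa\in(0,1/2)$. There are $c_1,C_1>0$ such that the following holds for all large $N$, every admissible action of $\Sym_N$ and every $t\in[N^{-\kappa},1]$. If $\|\phi\|,\|g\|\le1$ and $\|\Pi_Ag\|\le c_1t$ for all $|A|\le d$, then
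\[
\mu\{\pi:|\ip{\phi}{\pi g}|>t\}\le \frac{C_1}{t^2N^{d+1}} .
\]
\end{proposition}

\begin{definition}
A subspace $K$ is \emph{$(d,\gamma)$-stable} if $R(K)-R(K\cup A)\le\gamma$ for all $|A|\le d$.
\end{definition}

\begin{theorem}[Necessity of stepwise detection]\label{thm:step}
Fix $d\ge1$, $m\ge2$ and $\kappa\in(0,1/2)$. There are $c\in(0,1]$ and $p_0$, depending only on $(d,m,\kappa)$, with the following property. Let Assumption \ref{as:design} hold, let $p\ge p_0$ and $\tau\in[p^{-\kappa},1]$, and put $\gamma=c\tau^2$. Then every $(d,\gamma)$-stable subspace $K$ with $|K|\le p/4$ satisfies
\[
R(K)\le R^*(Q,\tau)+\tau^2\qquad\text{whenever }Q+1\le\gamma\,p^{d+1}.
\]
\end{theorem}

\begin{remark}
The theorem turns local optimality of a subspace into optimality against all algorithms within the query budget. The exponent $d+1$ is sharp. For the parity of $d+1$ independent uniform signs, fixed $\tau<1/2$ and large $p$, the empty set is stable and has risk close to $1/2$, by \eqref{eq:nohist} below. Yet $\binom p{d+1}$ queries achieve risk zero.
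\end{remark}

\subsection{Instance optimality of iterative RaSE}

As in \citet{tian2021}, the data enter through the accuracy of the criterion. We condition on a sample for which the following holds.

\begin{assumption}\label{as:crit}
$\sup_{|S|\le D}|\hat R(S)-R(S)|\le\gamma/8$.
\end{assumption}

\begin{theorem}[Instance optimality]\label{thm:rase}
In the setting of Theorem \ref{thm:step}, with $p_0$ enlarged if necessary, let Assumption \ref{as:crit} hold and let $\alpha\in(0,1)$. Under rule (a), suppose also that $C_0B_1<\log p$. Put $T=2/\gamma+2$ and take $B_2\ge\varpi^{-1}\log(T/\alpha)$, where
\[
\varpi^{-1}=\begin{cases}D\,(eB_1)^D e^{C_0}\,(p/C_0)^d&\text{under rule (a)},\\ d\,p^d&\text{under rule (b)}.\end{cases}
\]
Then with probability at least $1-\alpha$ over the random subspaces:
\begin{enumerate}
\item[(i)] Algorithm \ref{alg} stops within $T$ iterations, and $|\hat S|\le D$;
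\item[(ii)] $R(\hat S)\le R^*(Q,\tau)+\tau^2$ whenever $Q+1\le\gamma\,p^{d+1}$.
\end{enumerate}
\end{theorem}

\begin{remark}
For fixed $\tau$, $\alpha$, $B_1$ and $C_0$, both rules need $O(p^d)$ evaluations. For small $\tau$, rule (b) needs $O(p^d\tau^{-2}\log(2/\tau))$, whereas our bound for rule (a) has a factor exponential in $\tau^{-2}$. The model size is $O(\tau^{-2})$. The condition $\kappa<1/2$ therefore covers essentially the whole range in which this is a reduction of dimension.
\end{remark}

For i.i.d.\ predictors the histogram can be dropped even when the number of relevant variables is proportional to $p$. Let $\hat f_S$ be the vector of empirical class frequencies in each cell of $\bx_S$, taken to be uniform in empty cells.

\begin{corollary}[A model-free criterion]\label{cor:plug}
Fix $d,m,q,\tau,\alpha,B_1,C_0$, and let $\gamma=c\tau^2$ with $c$ from Theorem \ref{thm:step} for $\kappa=1/4$. There is a constant $C$ such that the following holds for all large $p$. Suppose the predictors are i.i.d.\ with $q$ levels, $f$ is any function of at most $\gamma p/32$ of them, and $n\ge C\log p$. Run Algorithm \ref{alg} under either rule, with $B_2=\lceil Cp^d\rceil$ and $\hat R(S)$ the training Brier score of $\hat f_S$. Then with probability at least $1-2\alpha$, it evaluates $O(p^d)$ subspaces, $|\hat S|\le D$, and the risk of $\hat f_{\hat S}$ is at most $R^*(Q,\tau)+2\tau^2$ for all $Q\le\gamma p^{d+1}-1$.
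\end{corollary}

The constant $C$ is exponential in $\tau^{-2}$. The procedure knows neither $f$ nor the law of the predictors. Its competitors know both, and their budget is larger by a factor of order $p$.

\subsection{The learning curve under unlimited computation}

We now remove the restriction to statistical queries. Define
\[
\Lambda_n=\min_{S\subseteq[p]}\{nH(S)+|S|\log p\},
\]
and let $S_n$ be any minimizer. This is a population version of the extended BIC \citep{chen2008}, with only the $\log p$ part of the penalty. Comparison with the empty set gives $|S_n|\le n\log m/\log p$.

\begin{theorem}[Optimal learning curve]\label{thm:ebic}
For $m\ge2$ and $\delta\in(0,1/2)$ there is $C=C(m,\delta)$ such that, under Assumption \ref{as:design}, whenever $n\ge1$ and $p\ge(2n)^C$:
\begin{enumerate}
\item[(i)] $\Lambda_n-\delta n\le\sum_{t=0}^{n-1}L_t\le\Lambda_n$;
\item[(ii)] $H(S_{n_+})-\delta\le L_n\le H(S_{n_-})+\delta$, where $n_+=\lceil(1+\delta)n\rceil$ and $n_-=\lfloor(1-\delta)n\rfloor$.
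\end{enumerate}
\end{theorem}

\begin{remark}
The upper bound in (i) is the classical two-part coding bound \citep{barron1991}. The new part is the matching lower bound for every $f$. It is a precise form of the bet on sparsity: no estimator beats by more than $\delta$ the Bayes rule based on the histogram and a suitable set of $n_+\log m/\log p$ variables. This holds however many variables are relevant.
\end{remark}

\section{Discussion}\label{sec:disc}

For exchangeable categorical predictors in ultra-high dimension, the learnable part of a model is sparse apart from the histogram. The part learnable with a polynomial number of statistical queries is also stepwise detectable. Iterative RaSE finds a subspace that is as good as this part. Theorem \ref{thm:rase} also supports the suggestion of \citet{tian2021} to stop iterating when performance ceases to improve. At that point, further progress at tolerance $\tau$ costs order $\tau^2p^{d+1}$ queries.

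The results have three limitations. First, the proofs use exchangeability throughout. Under general dependence, the design itself can reveal the labels and point to dense signals such as principal components. Second, Theorems \ref{thm:step} and \ref{thm:rase} compare with statistical query algorithms. Algebraic methods outside this class can find interactions faster \citep{valiant2015}, although Theorem \ref{thm:ebic} applies to them. Third, we verify Assumption \ref{as:crit} only in the setting of Corollary \ref{cor:plug}. In general the dependence on the histogram must also be estimated, and this requires some knowledge or regularity of that dependence.

It would be interesting to find what replaces the histogram for stationary or factor designs, and to extend Theorem \ref{thm:ebic} to dimensions that are a fixed power of $n$.

\appendix
\section{Proofs}

\subsection{Preliminaries}

We use the following standard facts \citep{sagan2001}. The irreducible representations of $\Sym_N$ can be realized over the reals. The dimension of $\lambda$ is the number of standard Young tableaux of that shape, which equals $N!$ divided by the product of the hook lengths. Young's rule has two consequences.

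First, let $[N]_d$ be the set of $d$-tuples with distinct entries. Every $\lambda$ of level at most $d$ occurs in $\ell^2([N]_d)$. So the vectors of level at most $d$ in any action embed, isometrically and equivariantly, in a direct sum of copies of $\ell^2([N]_d)$.

Second, only partitions with at most $q$ rows occur in the permutation action on words over $q$ letters. Under Assumption \ref{as:design}, if $|K|\le p/4$ and $N=p-|K|$, then $q\le 2N/3$. The action of $G_K\cong\Sym_N$ on functions of $\bx$ is therefore admissible.

Isotypic projections commute with every $\Pi_J$. Hence $\|\Pi_Jg'\|\le\|\Pi_Jg\|$ when $g'$ is the part of $g$ of level at most $d$.

\begin{lemma}\label{lem:high}
Consider an admissible action, and let $1\le\ell\le N/8$. If $\|\phi\|,\|g\|\le1$ and $g$ has only components of level at least $\ell$, then $\E_\mu\ip{\phi}{\pi g}^2\le(8\ell/N)^\ell$.
\end{lemma}

\begin{proof}
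Write the $\lambda$-isotypic components of $\phi$ and $g$ as matrices $\Phi_\lambda$ and $\Gamma_\lambda$ with $\dim\lambda$ rows. Schur orthogonality gives
\[
\E_\mu\ip{\phi}{\pi g}^2=\sum_\lambda\frac{\|\Gamma_\lambda\Phi_\lambda^T\|_F^2}{\dim\lambda}\le\max_{\lambda:\Gamma_\lambda\ne0}\frac1{\dim\lambda}.
\]
It remains to show that $\dim\lambda\ge(N/(8\ell))^\ell$ for these $\lambda$.

Suppose $\lambda_1\ge N/8$. Take a subdiagram consisting of the first row and $\ell$ further boxes. Put $1,\dots,\ell$ at the start of its first row. Any $\ell$ of the remaining $\lambda_1$ numbers can be placed in the lower boxes to give a standard tableau, and this tableau extends to $\lambda$. So $\dim\lambda\ge\binom{\lambda_1}{\ell}\ge(N/(8\ell))^\ell$. If the first column has at least $N/8$ boxes, the transposed argument applies, because at least $N/3\ge\ell$ boxes lie outside that column. In the remaining case all hook lengths are at most $N/4$, so $\dim\lambda\ge(4/e)^N\ge e^{N/(8e)}\ge(N/(8\ell))^\ell$.
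\end{proof}

The permanent inequality of \citet{carlen2006} states that, for nonnegative functions $a_j$ on $[N]$,
\[
\E_\mu\prod_{j=1}^Na_j(\pi(j))\le\prod_{j=1}^N\Big(\frac1N\sum_{i=1}^Na_j(i)^2\Big)^{1/2}.
\]
Let $\nu$ be a law on $\Sym_N$, and let $\nu_j$ be the law of $\pi(j)$ under $\nu$. Take $a_j=\sqrt{N\nu_j}$ and $Z=\sum_j\log a_j(\pi(j))$ in the variational inequality
\begin{equation}\label{eq:dv}
\E_\nu Z\le\KL(\nu\|\mu)+\log\E_\mu e^Z,
\end{equation}
which holds for any two laws. This gives the entropy form of their inequality:
\begin{equation}\label{eq:cll}
\sum_{j=1}^N\KL(\nu_j\|\mathrm{unif})\le2\,\KL(\nu\|\mu).
\end{equation}

\subsection{Proof of Lemma \ref{lem:tail}}

Let $\mathcal A$ be the event in the lemma, and suppose that $\mu(\mathcal A)>e^{-b}$. Choose $J\subseteq[N]$ and $\sigma\in\Sym_N$ to maximize $r^{-|J|}\mu(\mathcal A\mid\sigma G_J)$. Comparison with $J=\emptyset$ shows that $|J|\le s$ and $\mu(\mathcal A\mid\sigma G_J)\ge e^{-b}$.

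Let $\mu_J$ be uniform on $G_J$ and $\nu$ uniform on $G_J\cap\sigma^{-1}\mathcal A$. Then $\KL(\nu\|\mu_J)\le b$. Prescribing the images of $l$ more points defines a smaller coset. By maximality,
\begin{equation}\label{eq:spread}
\nu(\pi I=I')\le r^{l}\,\mu_J(\pi I=I')
\end{equation}
for all $l$-tuples $I,I'$ of distinct points outside $J$.

Regard $M=\E_\nu\pi$ and $\Pi_J=\E_{\mu_J}\pi$ as matrices on $\ell^2([N]_d)$. We claim that $\|M-\Pi_J\|_{\mathrm{op}}\le\rho$.

Both matrices are doubly stochastic. By \eqref{eq:spread}, $r^d\Pi_J-M$ has nonnegative entries. Its row and column sums equal $r^d-1$, so its norm is at most $r^d-1$. Hence $\|M-\Pi_J\|_{\mathrm{op}}\le2(r^d-1)$.

For the other bound, note that both matrices are block diagonal over the $G_J$-orbits of $[N]_d$. Each block is the action on $l$-tuples of distinct points outside $J$, for some $l\le d$. Let $\nu_I$ be the law of $\pi I$ under $\nu$. The squared Frobenius norm of this block of $M-\Pi_J$ is the average over $I$ of $\chi^2(\nu_I\|\mathrm{unif})$. The density of $\nu_I$ is at most $r^d$, and $z\log z-z+1\ge(z-1)^2/(2\max\{z,1\})$. Therefore
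\[
\chi^2(\nu_I\|\mathrm{unif})\le2r^d\,\KL(\nu_I\|\mathrm{unif}).
\]
Expand the last divergence into $l$ terms by the chain rule. Given the first $i-1$ entries of $I$ and their images, $\nu$ induces a law on bijections between two sets of size $N-|J|-i+1\ge N/2$. By the chain rule again, its divergence from the uniform law has expectation at most $b$. By \eqref{eq:cll}, the $i$-th term, averaged over the $i$-th entry of $I$, is at most $4b/N$. So each block has squared norm at most $8dr^db/N$, and the claim follows.

Since $g$ has level at most $d$, the claim gives $\|Mg\|\le\|\Pi_Jg\|+\rho$. On the other hand, $\sigma\pi\in\mathcal A$ for every $\pi$ in the support of $\nu$, so
\[
\|Mg\|\ge\ip{\phi}{\sigma Mg}=\E_\nu\ip{\phi}{\sigma\pi g}>\|\Pi_Jg\|+\rho .
\]
This is a contradiction. \qed

\subsection{Proof of Proposition \ref{prop:tail}}

Write $g=g'+g''$, where $g'$ is the part of level at most $d$. By Lemma \ref{lem:high} and Markov's inequality,
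\begin{equation}\label{eq:hi}
\mu\{|\ip{\phi}{\pi g''}|>t/2\}\le4t^{-2}\big(8(d+1)/N\big)^{d+1}.
\end{equation}

For $g'$ we apply Lemma \ref{lem:tail} with $b=(d+1)\log N$ and $r=N^{a/d}$, where $a=1/2-\kappa$. Then $s=d(d+1)/a$ is a constant. Moreover $\rho^2\le8d(d+1)N^{a-1}\log N$, while $t^2\ge N^{2a-1}$. So $\rho\le t/4$ for large $N$.

It remains to bound $\|\Pi_Jg'\|$ for $|J|\le s$. Represent $g'$ as a vector-valued array $(g_I)_{I\in[N]_d}$ with $\sum_I\|g_I\|^2\le1$. For any $S\subseteq[N]$,
\[
\|\Pi_Sg'\|^2=\sum_O\frac1{|O|}\Big\|\sum_{I\in O}g_I\Big\|^2,
\]
where $O$ runs over the $G_S$-orbits. A $G_J$-orbit $O$ is specified by which positions hold which elements of $J$, so there are at most $(s+1)^d$ of them. Let $A\subseteq J$ be the set of elements that $O$ uses, so that $|A|\le d$. Let $O'\supseteq O$ be the corresponding $G_A$-orbit. Then $|O'\setminus O|\le\xi|O'|$, where $\xi=ds/(N-d)\le1/2$. By the Cauchy--Schwarz inequality,
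\[
\Big\|\sum_{I\in O}g_I\Big\|\le\Big\|\sum_{I\in O'}g_I\Big\|+\sqrt{|O'\setminus O|}\le\sqrt{|O'|}\,\big(\|\Pi_Ag'\|+\sqrt\xi\big).
\]
Hence $\|\Pi_Jg'\|\le\sqrt{2(s+1)^d}\,(c_1t+\sqrt\xi)$. This is at most $t/4$ when $c_1$ is small and $N$ is large. Lemma \ref{lem:tail}, applied to $\phi$ and $-\phi$, now gives $\mu\{|\ip{\phi}{\pi g'}|>t/2\}\le2N^{-d-1}$. Adding \eqref{eq:hi} finishes the proof. \qed

\subsection{Proof of Theorem \ref{thm:step}}

Put $g=f-\Pi_Kf$, $N=p-|K|\ge3p/4$ and $t=\tau/\sqrt m$. Fix $\kappa'\in(\kappa,1/2)$, so that $t\ge N^{-\kappa'}$ for large $p$. Take $c_1,C_1$ from Proposition \ref{prop:tail} for $(d,\kappa')$, and let $c\le c_1^2/m$. By \eqref{eq:gain} and stability, $\|\Pi_{K\cup A}g\|\le c_1t$ for all $|A|\le d$. So the proposition applies to $g$ and the action of $G_K$.

Consider any algorithm with at most $Q$ queries. We may assume that it is defined on all sequences of answers. Identify a query $\psi$ with $\phi(\bx)=(\psi(\bx,1),\dots,\psi(\bx,m))^T$. Then $\|\phi\|\le\sqrt m$, and the exact answer is $\ip{\phi}{\pi f}$. Let the oracle answer $\ip{\phi}{\pi\Pi_Kf}$ whenever this is within $\tau$ of the exact answer, and let it answer exactly otherwise.

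Draw $\pi$ uniformly, and condition on $\pi|_K$ and on the randomness of the algorithm. Then $\pi=\sigma\pi'$ with $\sigma$ fixed and $\pi'$ uniform on $G_K$. The function $w=\pi\Pi_Kf=\sigma\Pi_Kf$ is fixed. Feeding the algorithm the answers $\ip{\phi}{w}$ produces fixed queries $\phi_1,\dots,\phi_Q$ and a fixed output $h$. Apply Proposition \ref{prop:tail} to the normalized vectors $\sigma^{-1}\phi_i$ and $\sigma^{-1}(h-w)$. Except with probability $(Q+1)C_1m/(\tau^2N^{d+1})$, we have
\[
|\ip{\phi_i}{\pi g}|\le\tau\quad(i\le Q),\qquad|\ip{h-w}{\pi g}|\le\tau\|h-w\|.
\]
The exceptional probability is below $1/2$ if $c$ is small and $Q+1\le c\tau^2p^{d+1}$.

When these inequalities hold, the oracle gives exactly the answers $\ip{\phi_i}{w}$, and the output is $h$. The rule $w$ has risk $R(K)$, and $\pi f-w=\pi g$. So the risk of $h$ is
\[
R(K)+\|h-w\|^2-2\ip{h-w}{\pi g}\ge R(K)-\tau^2 .
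\]
Hence for some $\pi$ the risk is at least $R(K)-\tau^2$ with probability greater than $1/2$. Therefore $R^*(Q,\tau)\ge R(K)-\tau^2$. \qed

\subsection{Proof of Theorem \ref{thm:rase}}

Since $D=O(p^{2\kappa})$, we have $D\le p/4$ for large $p$. Suppose $|K_{t-1}|+d\le D$ and $1\le|A|\le d$. We first check that each draw at iteration $t\ge1$ equals $S=K_{t-1}\cup A$ with probability at least $\varpi$. This is immediate for rule (b).

Under rule (a), each $j\in K_{t-1}$ has $\hat\eta_j\ge1/B_1>C_0/\log p$. Every unnormalized weight is at least $C_0/p$, and the weights sum to at most $D+C_0$. Summing over the orders in which $S$ can be drawn, its probability is at least
\[
\frac1D\cdot\frac{|S|!}{(D+C_0)^{|S|}}\cdot B_1^{-D}\Big(\frac{C_0}p\Big)^d\ge\varpi,
\]
because $z^l/l!\le e^z$. Under either rule, a draw at iteration $0$ is a singleton with probability at least $\varpi$.

Except with probability $(1-\varpi)^{B_2}\le\alpha/T$, iteration $0$ therefore contains a singleton. Then $\cri_n(K_0)\le1+\gamma/(4d)$. Each later iteration that does not stop lowers the criterion by at least $\gamma/2$, and the criterion of a nonempty set is at least $\gamma/(4d)$. So there are at most $T$ iterations in all. Every $K_t$ before the stopping iteration has $|K_t|\le4d/\gamma+1\le D-d$. This proves (i).

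If $K_{t-1}$ is not $(d,\gamma)$-stable, choose $A$ with $|A|\le d$ that lowers $R$ by more than $\gamma$. By Assumption \ref{as:crit},
\[
\cri_n(K_{t-1}\cup A)\le\cri_n(K_{t-1})-\gamma+\gamma/4+\gamma/4 .
\]
Except with conditional probability $\alpha/T$, this set is drawn at iteration $t$, and then the algorithm does not stop. By a union bound over the iterations, including iteration $0$, (i) holds and $\hat S$ is stable with probability at least $1-\alpha$. Theorem \ref{thm:step} applies to all stable sets of this size at once, which gives (ii). \qed

\subsection{Proof of Corollary \ref{cor:plug}}

Let $R_0(S)$ be the Bayes risk given $\bx_S$ alone, and suppose that $f$ depends only on $\bx_{S^*}$. We first show that
\begin{equation}\label{eq:nohist}
0\le R_0(S)-R(S)\le\frac{|S^*|}{p-|S|}.
\end{equation}
The argument follows \citet{dembo2001}. The difference equals $\|h\|^2$, where $h=\Pi_Sf-\E[f\mid\bx_S]$. Given $\bx_S$, the function $h$ is centered and symmetric in $N=p-|S|$ i.i.d.\ variables. In its Hoeffding decomposition, all terms of a given order $j\ge1$ have the same norm. At most a fraction $|S^*|/N$ of them involve only variables in $S^*$. Hence
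\[
\|h\|^2=\ip hf=\ip{\E[h\mid\bx_{S\cup S^*}]}{f}\le\sqrt{|S^*|/N}\,\|h\|,
\]
which is \eqref{eq:nohist}. For $|S|\le D\le p/2$, the bound is at most $\gamma/16$.

Let $P_S$ and $\hat P_S$ be the true and empirical laws of $(\bx_S,y)$. Apply Hoeffding's inequality to every set of cells and every $S$ with $|S|\le D$. This gives $\max_{|S|\le D}\|\hat P_S-P_S\|_1\le\gamma/32$, except with probability
\[
(p+1)^D\,2^{mq^D}\exp\{-n(\gamma/32)^2/2\},
\]
which is at most $\alpha$ when $C$ is large.

We have $R_0(S)=1-\sum_a\|P_S(a,\cdot)\|_2^2/\|P_S(a,\cdot)\|_1$, and $\hat R(S)$ is the same expression in $\hat P_S$. The map $v\mapsto\|v\|_2^2/\|v\|_1$ is $2$-Lipschitz in $\ell_1$ on the nonnegative orthant. So $|\hat R(S)-R_0(S)|\le\gamma/16$, and Assumption \ref{as:crit} follows from \eqref{eq:nohist}.

Finally, the risk of $\hat f_S$ exceeds $R_0(S)$ by at most
\[
\sum_aP_S(a)\,\|\hat f_S(a)-P_S(\cdot\mid a)\|_1\le2\|\hat P_S-P_S\|_1\le\gamma/16.
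\]
Thus $\hat f_{\hat S}$ has risk at most $R(\hat S)+\gamma/8$, and Theorem \ref{thm:rase} finishes the proof. \qed

\subsection{Proof of Theorem \ref{thm:ebic}}

\begin{lemma}\label{lem:comm}
If $|A|,|B|\le k\le p/2$ and $h=\Pi_Bh$, then $\|\Pi_Ah-\Pi_{A\cap B}h\|\le4k^2\|h\|/p$.
\end{lemma}

\begin{proof}
Let $\sigma$ be uniform on $G_{A\cap B}$. The vector $\sigma h$ depends only on the restriction of $\sigma$ to $B\setminus A$. Given that $\sigma(B\setminus A)$ misses $A$, this restriction has the same law as for a uniform element of $G_A$. The conditioning event fails with probability at most $k^2/(p-k)\le2k^2/p$. The two averages differ by at most $2\|h\|$ times this probability.
\end{proof}

Let $\pi$ be uniform, and write $(X,\by)$ for the $n$ observations. By exchangeability, $X$ is independent of $\pi$. The Bayes predictor is equivariant, so its risk does not depend on $\pi$, and it is minimax. Hence $L_t$ is the conditional entropy of $y_{t+1}$ given $\bx_{t+1}$ and the first $t$ observations. In particular $L_t$ is nonincreasing, and $\sum_{t<n}L_t=H(\by\mid X)$. For every $S$,
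\[
H(\by\mid X)\le H(\pi|_S)+H(\by\mid X,\pi|_S)\le|S|\log p+nH(S).
\]
This is the upper bound in (i).

For the lower bound, fix $\eta\in(0,1/2)$. The constants $\epsilon,\zeta,\theta$ below depend only on $(\eta,m)$. Each requirement that we place on $p$ is that it exceed a polynomial in $n$ determined by $(\eta,m)$. All of them hold when $p\ge(2n)^C$ with $C$ large.

\medskip\noindent\textbf{Step 1. A small set outside of which nothing can be learned.}
For $\epsilon\in(0,1)$ to be chosen, put
\[
b=n\log m+\log(1/\epsilon),\qquad\ell=\lceil b+2\log(1/\epsilon)\rceil,\qquad s=\ell^2/\epsilon .
\]
Starting from $K=\emptyset$, add any set of size at most $s$ that lowers $R(K)$ by more than $\epsilon^2$, until none exists. Then $k=|K|\le s/\epsilon^2=O(n^2)$. By \eqref{eq:gain}, $g=f-\Pi_Kf$ satisfies $\|\Pi_{K\cup J}g\|\le\epsilon$ for all $|J|\le s$. We claim that
\begin{equation}\label{eq:post}
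\|\E_\nu\,\pi'g\|\le7\epsilon\quad\text{for every law $\nu$ on $G_K$ with density at most $e^b$,}
\end{equation}
where $\pi'\sim\nu$ and the density is with respect to the uniform law on $G_K$.

Split $g=g'+g''$ into levels at most $\ell$ and above $\ell$ for the action of $G_K$, and let $\|\phi\|=1$. Since $p-k\ge8e\ell$, Lemma \ref{lem:high} and the Cauchy--Schwarz inequality give $\E_\nu\ip{\phi}{\pi'g''}\le e^{(b-\ell)/2}\le\epsilon$. Next apply Lemma \ref{lem:tail} to $g'$, with both of its parameters $d$ and $b$ equal to $\ell$ and with $r=e^{\epsilon/\ell}$. Then $\rho\le2(e^\epsilon-1)\le4\epsilon$. So $\ip{\phi}{\pi'g'}>5\epsilon$ has $\nu$-probability at most $e^{b-\ell}\le\epsilon$, and $\E_\nu\ip{\phi}{\pi'g'}\le6\epsilon$. This proves \eqref{eq:post}.

\medskip\noindent\textbf{Step 2. Comparison with a sparse model.}
Let $V=\pi|_K\in[p]_k$. The function $w_V=\pi\Pi_Kf$ depends on $\pi$ only through $V$. Let $P_V(\by\mid X)$ be the true conditional law of $\by$ given $(X,V)$, and put
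\[
W_V(\by\mid X)=\prod_{i=1}^n(w_V)_{y_i}(\bx_i).
\]

Given $V$ and the first $t<n$ observations, the posterior of $\pi$ on its coset has density at most $1/P_V(y_1,\dots,y_t\mid X)$. There are at most $m^n$ response sequences, so this exceeds $e^b$ with probability at most $\epsilon$. By \eqref{eq:post} and $\|g\|\le1$, the posterior mean of $\pi f$ is at expected distance at most $8\epsilon$ from $w_V$. Entropy is uniformly continuous on the simplex. We can therefore choose $\epsilon$ so that each term in the chain rule for $H(\by\mid X,V)$ is at least $H(K)-\eta$. Since $-\E\log W_V=nH(K)$, we get
\begin{equation}\label{eq:kl}
\E\log(P_V/W_V)=nH(K)-H(\by\mid X,V)\le\eta n .
\end{equation}
The left side is the divergence between the true law of $(V,X,\by)$ and the law $\mathbb W$ under which $\by$ is drawn from $W_V$.

Let $\bar P$ and $\bar W$ be the averages of $P_v$ and $W_v$ over $v\in[p]_k$. Write $\Pi_v$ for the projection associated with the set of entries of $v$, and define
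\[
U_v(\by\mid X)=\frac1{|[p]_k|}\sum_{v'\in[p]_k}\ \prod_{i=1}^n(\Pi_vw_{v'})_{y_i}(\bx_i).
\]
For fixed $\by$, $U_v$ is the conditional expectation of $\bar W$ given the columns of $X$ in $v$ and the $n$ histograms. The quantity $W_v$ is a function of these same variables, and $U_v>0$ wherever $W_v>0$. Hence $\E_{\mathbb W}[\bar W/U_V]\le1$. By \eqref{eq:dv} and \eqref{eq:kl}, $\E\log(\bar W/U_V)\le\eta n$. By data processing and \eqref{eq:kl}, $\E\log(\bar P/\bar W)\le\eta n$. Therefore
\begin{equation}\label{eq:U}
H(\by\mid X)=-\E\log\bar P\ge-\E\log U_V-2\eta n .
\end{equation}

\medskip\noindent\textbf{Step 3. Counting overlaps.}
By symmetry, we may compute $\E\log U_V$ with $\pi$ equal to the identity. The function $u=\Pi_Kw_{v'}$ depends on $v'$ only through its \emph{pattern}, namely which positions of $v'$ hold which elements of $K$. There are at most $k^{2j}$ patterns that use $j$ elements of $K$. Each of them accounts for at most a fraction $(2/p)^j$ of $[p]_k$.

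Let $A\subseteq K$ be the set used by a pattern, and put $u'=\Pi_Aw_{v'}$. Lemma \ref{lem:comm} gives $\|u-u'\|\le4k^2/p$. Also, $u'$ is a probability vector that depends only on $(\bx_A,\hist(\bx))$. With $\zeta=\eta/(3m)$, Gibbs' inequality gives
\[
\E\log(u_y(\bx)+\zeta)\le-H(A)+\log(1+m\zeta)+\frac{4k^2}{p\zeta}\le-H(A)+\frac{2\eta}3 .
\]
The variable $\log(u_y(\bx)+\zeta)$ lies in an interval of length at most $\log(2/\zeta)$. Choose $\theta\in(0,1]$ with $\theta\log^2(2/\zeta)/8\le\eta/3$. Hoeffding's lemma then yields
\[
\E\,u_y(\bx)^\theta\le\exp\{-\theta(H(A)-\eta)\}.
\]

We now take a fractional moment, as in \citet{gallager1965}. The map $z\mapsto z^\theta$ is subadditive, the observations are independent, and $nH(A)+(1-\eta)|A|\log p\ge(1-\eta)\Lambda_n$. Summing over patterns,
\begin{align*}
\E U_V^\theta&\le\sum_{j=0}^kk^{2j}\Big(\frac2p\Big)^{\theta j}\max_{|A|=j}e^{-\theta n(H(A)-\eta)}\\
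&\le e^{-\theta(1-\eta)\Lambda_n+\theta\eta n}\sum_{j\ge0}\big(2k^2p^{-\theta\eta}\big)^j .
\end{align*}
Once $2k^2p^{-\theta\eta}\le\theta\eta/2$, the last sum is at most $e^{\theta\eta}$. By Jensen's inequality,
\[
\E\log U_V\le\theta^{-1}\log\E U_V^\theta\le-(1-\eta)\Lambda_n+2\eta n .
\]
Combining this with \eqref{eq:U} and $\Lambda_n\le n\log m$ gives $H(\by\mid X)\ge\Lambda_n-(4+\log m)\eta n$. Taking $\eta=\delta/(4+\log m)$ proves (i).

\medskip\noindent\textbf{Step 4. Proof of (ii).}
Apply (i) with $\delta^2/2$ in place of $\delta$ at the sample sizes $n_-$, $n$ and $n_+\le2n$, enlarging $C$ as needed. At sample size $0$ the statement is trivial. By the definition of $\Lambda$,
\[
\Lambda_{n_+}-\Lambda_n\ge(n_+-n)H(S_{n_+}),\qquad\Lambda_n-\Lambda_{n_-}\le(n-n_-)H(S_{n_-}).
\]
Both $n_+-n$ and $n-n_-$ are at least $\delta n$. Since $L_t$ is nonincreasing,
\begin{align*}
L_n&\ge\frac1{n_+-n}\sum_{t=n}^{n_+-1}L_t\ge\frac{\Lambda_{n_+}-\delta^2n-\Lambda_n}{n_+-n}\ge H(S_{n_+})-\delta,\\
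L_n&\le\frac1{n-n_-}\sum_{t=n_-}^{n-1}L_t\le\frac{\Lambda_n-\Lambda_{n_-}+\delta^2n}{n-n_-}\le H(S_{n_-})+\delta .
\end{align*}
This proves (ii). \qed

\end{document}
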